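# Scaling Exponents of Multifractal Cascades from Third Order Scattering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider log-infinitely divisible multifractal random measures with $\zeta(2)>1$, whose multipliers have moments of all real orders. They are analyzed with a compactly supported complex $\mathbf C^3$ wavelet having three vanishing moments. We prove that the normalized scattering coefficients of orders two and three determine the whole scaling function $\zeta$, and in particular the intermittency $2\zeta(1)-\zeta(2)$, with no correction term. The Legendre spectrum is read on an interval from the convergence rate of third order coefficients, and the rest of $\zeta$ follows by analytic continuation.

## 1 Introduction

Turbulent dissipation and financial volatility alternate between calm periods and bursts over a wide range of scales. Multiplicative cascades [10] and their stationary versions [2, 5] model this behavior. They are described by a concave function $\zeta(q)$, which gives the scaling of moments of order $q$. The gap $2\zeta(1)-\zeta(2)$ measures their intermittency.

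Scattering coefficients [13] are computed with wavelet convolutions and moduli. They only involve first absolute moments, so it is not clear that they give access to $\zeta(q)$ for $q\neq1$.

Bruna, Mallat, Bacry and Muzy proved that the normalized second order coefficients $\widetilde S(l)$ of a cascade converge to a constant $K$ when the scale gap $l$ increases. Their main theorem [6, Theorem 4.5] obtains the intermittency from the positive root of
$$\sum_l \widetilde S(l)^2L(l)\,x^l=1 .$$
The weights $L(l)$ are not scattering coefficients. They contain second moments, and replacing them by their limit $1$ is an approximation. In that approach, corrections remain at every finite order, and removing them calls for an energy identity over all orders, which is conjectured in [6]. The published version [7] relates intermittency to scattering through an inequality and a small intermittency expansion. Later results on the propagation of scattering energy, such as [14], do not address scaling exponents.

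This paper shows that order three is enough, and that it gives the whole function $\zeta$. Let $\widetilde S(k,l)$ be the normalized coefficient of the path $(j,j-k,j+l)$, and let $D(h)=\inf_q(qh-\zeta(q)+1)$. We prove that
$$\widetilde S(k,l)-K=2^{\,l(D(h)-h+o(1))}\qquad\text{when } k/l\to h=\zeta'(q),$$
for every $q\in(1,2]$ such that $\zeta(q+1)>1$ and $\zeta'(q)>0$. These $q$ form a nonempty interval, so they determine the analytic function $\zeta$.

We assume that $\zeta(2)>1$ and that $\zeta$ is finite on $\mathbb R$. This covers log-normal and log-Poisson measures of finite variance, but not log-stable or log-gamma measures. The wavelet is complex, compactly supported and $\mathbf C^3$, with three vanishing moments. This is more regularity than in [6], but no Littlewood-Paley condition is needed.

The proof uses paths that first move to a finer scale, which are usually discarded because they carry little energy. The modulus is known to create high frequencies [8]. We show that for a cascade they come from rare near zeros of the wavelet transform. These near zeros sample the measure sparsely, and the last wavelet detects the samples that fall where the mass is large.

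Section 2 defines the cascades and their coefficients. Section 3 studies near zeros. Section 4 states the main theorem and its consequences. The longer proofs are in the appendices.

*Notations:* We write $M(f)=\int f\,dM$ and $\|Y\|_q=\mathbf E(|Y|^q)^{1/q}$. We set $\operatorname{sgn}w=w/|w|$ and $\operatorname{sgn}0=1$. Constants $c,C>0$ may depend on the cascade, the wavelet and fixed exponents, but not on the scales.

## 2 Scattering of Multifractal Cascades

Section 2.1 recalls the construction of Multifractal Random Measures. Section 2.2 introduces the coefficients used in this paper.

### 2.1 Log-infinitely Divisible Random Measures

Let $P$ be an independently scattered, infinitely divisible noise on the half-plane of points $z=(t,s)$, $s>0$, with
$$\mathbf E\,e^{qP(B)}=e^{F(q)\mu(B)},\qquad \mu(dz)=s^{-2}dt\,ds .$$
We suppose throughout that

**(H1)** $F$ is finite on $\mathbb R$, $F(1)=0$ and $0<F(2)<1$.

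Then $\zeta(q)=q-F(q)$ is analytic and strictly concave, with $\zeta(1)=1<\zeta(2)$.

Let $T=2^J$ be the integral scale. To $z=(t,s)$ we attach the interval $\Gamma(z)$ of center $t$ and length $\min(s,T)$. We say that $z$ *covers* or *meets* a set when $\Gamma(z)$ does. Put
$$\omega_\eta(u)=P\{z:\ s\ge\eta,\ z\text{ covers }u\},\qquad dM=\lim_{\eta\to0}e^{\omega_\eta(u)}du .$$
Let $\mathcal F_\eta$ be generated by the noise on $\{s\geq\eta\}$, and let $\mathbf E_\eta=\mathbf E(\cdot\,|\,\mathcal F_\eta)$. We use three standard properties.

**Moments.** By [2, Theorems 1–3], the limit exists, $\mathbf E_\eta M(f)=\int fe^{\omega_\eta}$, and bounded intervals satisfy $\mathbf E\,M(I)^q<\infty$ when $q>1$ and $\zeta(q)>1$. By the zero-one law, $M$ charges every interval. A direct computation gives
$$\mathbf E|M(f)|^2=\iint f(u)\overline{f(v)}\,\max(1,T/|u-v|)^{F(2)}\,du\,dv. \tag{1}$$
The measure $M^{<\eta}=e^{-\omega_\eta}M$ is independent of $\mathcal F_\eta$. Its restrictions to sets at mutual distance at least $\eta$ are independent.

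**Self-similarity.** For $|I|\le T$, the set $\mathcal C(I)$ of points that cover $I$ has measure $\ln(T/|I|)$. On $I$ we have
$$M=A(I)\,M^I,\qquad A(I)=e^{P(\mathcal C(I))}, \tag{2}$$
where $M^I$ depends only on the set $\mathcal D(I)$ of points whose interval has an endpoint in $I$ [2, 4].

Consider the points of $\mathcal D(I)$ with $a<1/s\le b$, where $b\le1/|I|$. Their endpoints are uniformly distributed in $I$. They therefore contribute a forward and a backward Lévy process on $I$, independent and of exponent $(b-a)F$. Points with $s<|I|$ are covariant under dilations. Hence, after rescaling $I$ to a fixed interval, the joint law of $M^I/|I|$ and $\omega_\eta-\ln A(I)$ depends only on $\eta/|I|\leq 1$.

**Maximal inequality.** Applying Doob's inequality to these Lévy processes on intervals of length $\eta$ gives, for a bounded interval $L$, $p>0$ and $\eta\le1$,
$$\mathbf E\sup_L e^{p|\omega_\eta|}\le C_{p,L}\,\eta^{-C_p}. \tag{3}$$

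### 2.2 Normalized Scattering Coefficients

We suppose throughout that

**(H2)** $\psi$ is $\mathbf C^3$ and supported in $[-1/2,1/2]$, $\int t^n\psi(t)dt=0$ for $n=0,1,2$, and $\operatorname{Re}\psi$, $\operatorname{Im}\psi$ are linearly independent.

With $\psi_j(t)=2^{-j}\psi(2^{-j}t)$, the scattering coefficients of $dM$ are
$$S(j_1,\dots,j_m)=\mathbf E\big(\,|\,|dM\star\psi_{j_1}|\star\cdots|\star\psi_{j_m}|\,\big).$$
For $k,l\ge1$ and $j+l<J$, define
$$K=S(j),\qquad \widetilde S(l)=\frac{S(j,j+l)}{S(j)},\qquad \widetilde S(k,l)=\frac{S(j,j-k,j+l)}{S(j,j-k)} .$$
By (2), these numbers depend neither on $j$ nor on $J$. We thus set $T=4$ from now on. Section 3 shows that the denominators are positive, at least for large $k$.

## 3 Scattering Towards Fine Scales

This section shows that when the second wavelet is much finer than the first, the coefficient is dominated by near zeros of $W=dM\star\psi$.

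### 3.1 Density of Wavelet Coefficients

Let $O\subset(-2,2)$ be a finite union of open intervals. Let $\mathcal G_O$ be generated by the noise outside $\{z:s<1,\ \Gamma(z)\subset O\}$. This $\sigma$-field contains $\mathcal F_1$, and it determines $M$ outside $O$. The next two lemmas are proved in Appendix A.

**Lemma 3.1** *Let $f$ range over a compact set of continuous maps $\overline O\to\mathbb R^d$, each with linearly independent coordinates. There is a $\mathcal G_O$-measurable $\Xi\ge1$ such that, given $\mathcal G_O$, each $M(f1_O)$ has a continuous density bounded by $\Xi$. The variable $\Xi$ has moments of all orders and depends only on points that meet $O$.*

**Lemma 3.2** *$W(0)$ has a continuous density on $\mathbb C$, which is positive at $0$.*

The Gram matrix of $\operatorname{Re}\psi$ and $\operatorname{Im}\psi$ is positive definite. We fix a small $\ell$, the inverse of an integer, such that it stays so when any set of length $4\ell$ is removed. We call $O$ *large* if $(-2,2)\setminus O$ has length at most $4\ell$. For large $O$ and $|t|\le1/2$, the conditional density of $W(t)$ is then bounded by $\Xi$, so
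$$\mathbf E(|W(t)|^{-p}\,|\,\mathcal G_O)\le C_p\,\Xi\qquad(0<p<2). \tag{4}$$

### 3.2 Moments at Fine Scales

Let $\delta=2^{-k}$, and set
$$Y=\big||W|\star\psi_{-k}\big|,\qquad N=\int_{-1/2}^{1/2}Y(t)\,dt,\qquad V=N/\mathbf E N .$$
Note that $\mathbf EN=S(0,-k)$. The following proposition shows that $V$ has the moment exponents of a variable equal to $2^k$ with probability $2^{-k}$.

**Proposition 3.3** *As $k\to\infty$, $S(0,-k)=2^{-3k+o(k)}$. If $q\ge1$ and $\zeta(q+1)>1$, then*
$$2^{k(q-1)-o(k)}\le\mathbf E\,V^q\le\|\mathbf E_1V^q\|_2\le2^{k(q-1)+o(k)} . \tag{5}$$

*Proof:* It is enough to prove, for every $p\in(1,2)$ and all small $\delta$, that
$$c\,\delta^{2q+1}\le\mathbf EN^q\qquad\text{and}\qquad\|\mathbf E_1N^q\|_2\le C_p\,\delta^{2q-1+p}. \tag{6}$$
Let $R=M([-2,2])$. On $[-3/2,3/2]$, $W$ and its first three derivatives are bounded by $CR$. Write $\psi=\Psi''$, with $\Psi$ supported in $[-1/2,1/2]$.

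*Pathwise bounds.* The function $|W(t)|+CRt^2$ is the supremum of the convex functions $\operatorname{Re}(\bar eW(t))+CRt^2$ over $|e|=1$. It is thus convex, and it is $C'R$-Lipschitz. So $|W|''$ is a measure of total variation $O(R)$ on $[-1,1]$. Since $Y=\delta^2\big||W|''\star\Psi_{-k}\big|$, we get
$$N\le C\delta^2R. \tag{7}$$

Fix $|t|\le1/2$. The number $r=|W'(t)|+C\delta R$ bounds $|W'|$ on $[t-\delta,t+\delta]$, so $Y(t)\le C\delta r$. If $|W(t)|\ge2\delta r$, then $|W|\ge|W(t)|/2$ on this interval. The third derivative of $|W|$ is then at most $C(R^2/|W(t)|+r^3/|W(t)|^2)$ there. Using the three vanishing moments in this case, we find in all cases
$$Y\le C\delta^3R^2/|W|+C\delta r\min(1,\delta r/|W|)^2 .$$
If $|W'|\le\delta R$, the last term is at most $C\delta^4R^2/|W|$. Otherwise it is at most $C(\delta|W'|)^{1+p}/|W|^p$. Hence
$$Y\le C\delta^{1+p}\,\mathcal Y,\qquad \mathcal Y=\frac{R^2}{|W|}+\frac{|W'|^{1+p}}{|W|^p}. \tag{8}$$

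*Upper bound.* By (7) and (8), it suffices to show that $\mathbf E_1(R^{q-1}\int\mathcal Y)\in L^2$, where integrals are over $[-1/2,1/2]$.

Cut $[-2,2]$ into intervals $L_a$ of length $\ell$, and put $m_a=1+M(L_a)$. Let $L_a^*$ be the union of $L_a$ and its neighbors, and let $W_a=(1_{L_a^*}dM)\star\psi$. Consider the event $\mathcal E_{ab}$ that $L_a$ has maximal mass and that $L_b$ has maximal mass among the intervals outside $L_a^*$. These finitely many events cover the probability space. On $\mathcal E_{ab}$ we have $R\le Cm_a$ and $|W-W_a|+|W'-W_a'|\le Cm_b$, so
$$\mathcal Y\le \frac{Cm_a^2}{|W|}+C\,\frac{(|W_a'|+m_b)^{1+p}}{(|W_a|+m_b)^p}\Big(1+\frac{m_b^p}{|W|^p}\Big).$$

Take $O=(-2,2)\setminus(L_a^*\cup L_b)$, which is large. Enlarge $\mathcal E_{ab}$ to the $\mathcal G_O$-measurable event $\{M(L_a^*)\le3m_a,\ m_b\le m_a\}$. On this event, if $f$ is the real or imaginary part of $W_a$, then $|f'|,|f''|\le Cm_a$. The function $\Phi(x)=\int_0^x(m_b+|y|)^{-p}dy$ is bounded by $Cm_b^{1-p}$. An integration by parts gives
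$$\int\frac{|f'|^{1+p}}{(m_b+|f|)^p}=\int|f'|^{p-1}f'\,(\Phi\circ f)'\le Cm_a^pm_b^{1-p}.$$
Together with (4), this yields
$$\mathbf E\Big(1_{\mathcal E_{ab}}R^{q-1}\!\int\mathcal Y\ \Big|\ \mathcal G_O\Big)\le C\,\Xi\,m_a^{q-1}\big(m_a^2+m_a^pm_b+m_b^{p+1}\big)\le C\,\Xi\,m_a^{q+1}m_b .$$

Let $\Omega=\sup_{[-2,2]}e^{|\omega_\ell|}$ and $m_a'=1+M^{<\ell}(L_a)$, so that $\Omega^{-1}\le m_a/m_a'\le\Omega$. By (3) and $\zeta(q+1)>1$, each $m_a'$ has a moment of some order larger than $q+1$. Moreover $m_a'$, $m_b'$ and $\mathcal F_1$ are independent. For a large exponent $n$, Hölder's inequality thus gives
$$\mathbf E_1(\Xi\, m_a^{q+1}m_b)\le C\,\big(\mathbf E_1(\Xi\,\Omega^{q+2})^n\big)^{1/n},$$
which is in $L^2$.

*Lower bound.* By Lemma 3.2, $\mathbf P(|W(0)|\le x)\ge cx^2$ for small $x$. One of $\operatorname{Re}\psi'$, $\operatorname{Im}\psi'$ lies outside the span of $\operatorname{Re}\psi$, $\operatorname{Im}\psi$, because a linear differential system has no nonzero compactly supported solution. Lemma 3.1 with $d=3$ therefore gives
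$$\mathbf P(|W(0)|\le x,\ |W'(0)|<\beta)\le C\beta x^2 .$$
Applied with $O=(-2,2)\setminus L_a$ and summed over $a$, the same lemma gives $\mathbf E(R\,1_{|W(0)|\le x})\le Cx^2$. So for a small fixed $\beta$, any $\alpha\in(0,1)$ and small $\delta$, the event
$$\mathcal N_t=\{|W(t)|\le\alpha\delta,\ |W'(t)|\ge\beta,\ M([t-2,t+2])\le1/\beta\}$$
has probability at least $c\alpha^2\delta^2$.

Since $\int|x-y|\psi(y)dy=2\Psi(x)$, Taylor's formula gives on $\mathcal N_t$
$$|W|\star\psi_{-k}(t+\delta x)=2\delta|W'(t)|\Psi(x)+O(\alpha\delta+\delta^2/\beta),\qquad|x|\le1/2 .$$
Fix $\alpha$ small compared to $\beta$. Then $\int_{t-\delta/2}^{t+\delta/2}Y\ge c\delta^2$ on $\mathcal N_t$. Let $\nu$ be the length of the set of $t\in[-1/4,1/4]$ for which $\mathcal N_t$ occurs. We have $N\ge c\delta^2$ when $\nu>0$, and $N\ge c\delta\nu$ by Fubini's theorem. Hence $\mathbf EN^q\ge c\delta^{2q-1}\mathbf E\nu\ge c\delta^{2q+1}$, which completes the proof of (6). $\square$

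## 4 From Scattering To Scaling Exponents

This section computes $\zeta$ from normalized coefficients. The following theorem is proved in Appendix B.

**Theorem 4.1** *Assume (H1) and (H2). Then $\widetilde S(l)=K+O(2^{-\beta l})$ for every $\beta<\zeta(2)-1$.*

*Let $q\in(1,2]$ satisfy $\zeta(q+1)>1$, and let $k,l\to\infty$ with $k/l\to\theta\in(0,\infty)$. Then*
$$\limsup\frac1l\log_2|\widetilde S(k,l)-K|\le\theta(q-1)+1-\zeta(q). \tag{9}$$
*If $\theta=\zeta'(q)$, or if $q=2$ and $\theta\le\zeta'(2)$, then $\widetilde S(k,l)>K$ for large $l$ and*
$$\lim\frac1l\log_2\big(\widetilde S(k,l)-K\big)=\theta(q-1)+1-\zeta(q). \tag{10}$$

When $\theta=\zeta'(q)$, the right side of (10) is $D(\theta)-\theta$. The ratio of the two scale gaps thus plays the role of a Hölder exponent. To invert this relation, define
$$\rho(\theta)=\limsup_{l\to\infty}\frac1l\log_2\Big|\widetilde S(\lfloor\theta l\rfloor,l)-\lim_{n\to\infty}\widetilde S(n)\Big| ,$$
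which involves normalized coefficients only.

**Corollary 4.2** *Assume (H1) and (H2). If $q\in(1,2]$, $\zeta(q+1)>1$ and $\zeta'(q)>0$, then*
$$\zeta(q)=1+\min_{\theta>0}\big((q-1)\theta-\rho(\theta)\big). \tag{11}$$
*Two cascades satisfying (H1) with the same coefficients $\widetilde S(l)$ and $\widetilde S(k,l)$ have the same function $\zeta$ on $\mathbb R$. They thus have the same intermittency, and the same law up to the integral scale.*

*Proof:* By (9), $\zeta(q)\le1+(q-1)\theta-\rho(\theta)$ for all $\theta>0$. By (10), equality holds at $\theta=\zeta'(q)$. Since $\zeta(2)>\zeta(1)$, concavity gives $\zeta'(1)>0$. So (11) applies to both cascades for all $q>1$ close to $1$. Their scaling functions are analytic and agree on an interval, hence everywhere. Finally, $F$ determines the law of the noise. $\square$

For moderate intermittency, analytic continuation is not needed. The case $q=2$ of (10) gives the following formula.

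**Corollary 4.3** *Assume (H1), (H2) and $\zeta(3)>1$. If $k/l\to\theta$ with $0<\theta\le\zeta'(2)$, then*
$$2\zeta(1)-\zeta(2)=\lim\frac1l\log_2\Big(2^{\,l-k}\big(\widetilde S(k,l)-K\big)\Big).$$

For a log-normal measure, $F(q)=\lambda^2q(q-1)/2$ and
$$D(\theta)-\theta=-\frac{(1-\lambda^2/2-\theta)^2}{2\lambda^2}.$$
Corollary 4.2 covers the whole finite variance range $0<\lambda^2<1$. Corollary 4.3 gives $\lambda^2$ directly when $\lambda^2<2/3$.

These results concern exact coefficients at large scale gaps. They make no claim about estimation from a finite sample, where a coefficient of size $2^{-3k}$ may be hard to measure.

## A Proofs of Lemmas 3.1 and 3.2

### A.1 Proof of Lemma 3.1

We bound a characteristic function by a product over conditionally independent cells, as Liu [12] does for discrete cascades.

By compactness, there are finitely many closed intervals $L\subset O$ with the following property. For each $f$ and each unit vector $e$, one of $\pm e\cdot f$ lies between $c$ and $C$ on one of them. For each $L$ and each large $r=2^j$, we construct an event $\mathcal B_{L,r}$ which depends only on points that meet $O$ and has probability $O(r^{-p})$ for all $p$. It will satisfy
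$$\big|\mathbf E(e^{iM(g)}\,|\,\mathcal G_O)\big|\le\exp(-r^c)+\mathbf P(\mathcal B_{L,r}\,|\,\mathcal G_O) \tag{12}$$
for every bounded real $g$ supported in $\overline O$ with $cr\le g\le 2Cr$ on $L$. Fourier inversion then proves the lemma, with
$$\Xi=C+C\sum_{L,r}r^d\,\mathbf P(\mathcal B_{L,r}\,|\,\mathcal G_O).$$

*Cells.* Let $h_0=\zeta'(0)>1$. By (2) and the law of large numbers, $\ln M(I)/\ln|I|\to h_0$ in probability as $|I|\to0$. Define $\eta$ by $r\eta^{h_0}=\eta^{2/9}$, and put $n=\lceil\ln^2\eta\rceil$ and $\kappa=|L|/(2n)$. Place in $L$ a family of $n$ groups, at mutual distance at least $\kappa$, each made of $\lfloor\kappa/\eta\rfloor$ disjoint cells of length $\eta$.

For a cell $I$ with middle third $I'$, let
$$\Delta_I=\{z:I'\subset\Gamma(z)\subset I\},\qquad\xi_I(u)=P\{z\in\Delta_I:z\text{ covers }u\}.$$
The measure $\mu(\Delta_I)$ is a positive constant. Up to rescaling, the law of $\xi_I$ does not depend on $I$, and $\sup|\xi_I|$ has all exponential moments by Doob's inequality. The measure $M^\circ=e^{-\sum\xi_I}M$ is determined by the $\sigma$-field $\mathcal H\supset\mathcal G_O$ of the noise outside the sets $\Delta_I$.

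Call $I$ *good* if
$$\eta^{1/4}\le rM^\circ(I')\le rM^\circ(I)\le\eta^{1/5}.$$
Let $\mathcal B_{L,r}$ be the event that fewer than $\kappa/(3\eta)$ cells are good.

*Probability of $\mathcal B_{L,r}$.* Let $\gamma=1/200$. By (3) and a union bound, $\sup_L|\omega_\kappa|$ and all the $\sup|\xi_I|$ are at most $\gamma|\ln\eta|$, outside an event of probability $O(\eta^p)$ for all $p$. Each cell therefore satisfies
$$\eta^{h_0+2\gamma}\le M^{<\kappa}(I')\le M^{<\kappa}(I)\le\eta^{h_0-2\gamma} \tag{13}$$
with probability tending to $1$. By Markov's inequality, with probability at least $1/2$, half of the cells of a given group satisfy (13). The groups are independent for $M^{<\kappa}$, so they all fail with probability at most $2^{-n}$. Outside the exceptional event above, (13) implies that $I$ is good, because $[2/9-4\gamma,2/9+4\gamma]\subset[1/5,1/4]$. So $\mathbf P(\mathcal B_{L,r})=O(r^{-p})$ for all $p$.

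*Proof of (12).* Given $\mathcal H$, $M(g)$ is a constant plus the independent variables $y_I=\int_Ige^{\xi_I}dM^\circ$. The covariance of $e^{\xi_I}$ is nonnegative, and it equals a positive constant on $I'\times I'$. For a good cell, the conditional variance of $y_I$ is thus at least $c\eta^{1/2}$. By Minkowski's inequality, its conditional third moment is at most $C\eta^{3/5}$. Taylor's formula gives
$$|\mathbf E(e^{iy_I}|\mathcal H)|\le1-c\eta^{1/2}+C\eta^{3/5}.$$
Outside $\mathcal B_{L,r}$, the product over good cells is at most $\exp(-\eta^{-1/4})$ for large $r$. This proves (12). $\square$

### A.2 Proof of Lemma 3.2

We use absolutely continuous changes of the noise. Related density and positivity results for imaginary Gaussian chaos are due to Aru, Jego and Junnila [1].

Let $\phi(u)=\psi(-u)$. For $|e|=1$, the function $\operatorname{Re}(\bar e\phi)$ is nonzero and has zero integral. Hence
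$$\varrho=\min_{|e|=1}M\big((\operatorname{Re}\bar e\phi)_+\big)>0\quad\text{a.s.}$$
Let $O$ be a neighborhood of two points where the values of $\phi$ are independent over $\mathbb R$. Take it so small that the event $\mathcal E=\{M(|\phi|1_O)<\varrho/2\}$ has positive probability.

Write $W(0)=a+b$ with $a=M(\phi1_O)$. Let $\pi_O$ be the density of $a$ given $\mathcal G_O$. It depends only on points that meet $O$. By Lemma 3.1 and dominated convergence, $W(0)$ has the continuous density $w\mapsto\mathbf E\,\pi_O(w-b)$.

Suppose that this density vanishes at $0$. Let $\mathcal Z$ be the closed set $\{w:\pi_O(-w)=0\}$. Then the function $G=1$ satisfies
$$M(G\phi1_{O^c})\in\mathcal Z\quad\text{a.s.} \tag{14}$$

Let $x=1$ if the noise has a Gaussian part. Otherwise let $x\ne0$ be in the support of its Lévy measure. Take points $z_1,\dots,z_n$ with $s<T$, whose intervals are at positive distance from $O$, and small neighborhoods $\Delta_j$ of these points.

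- In the first case, add to $P$ the measures $x\,\mu(\cdot\cap\Delta_j)/\mu(\Delta_j)$.
- In the second case, add one independent atom for each $j$. Its position follows $\mu$ conditioned on $\Delta_j$, and its size follows the Lévy measure conditioned on a small neighborhood of $x$.

By the Cameron-Martin theorem or the Mecke formula [11], the new law of the noise is absolutely continuous with respect to the old one. The set $\mathcal Z$ is unchanged. Shrinking the neighborhoods shows that (14) holds for $G=\exp(x\sum_j1_{\Gamma(z_j)})$.

The kernel in (1) is locally integrable, so (14) is preserved by bounded weak-$*$ limits of $G$. Using rapidly oscillating step functions, we get (14) for every continuous $G\ge1$ if $x>0$, and for every continuous $G$ with $0\le G\le1$ if $x<0$. By separability it holds for all these $G$ simultaneously.

The corresponding values $M(G\phi1_{O^c})$ form a convex set. On $\mathcal E$, its support function in each direction $e$ is at least $M((\operatorname{Re}\bar e\phi)_+1_{O^c})>\varrho/2$. So $\mathcal Z$ contains the disc of radius $\varrho/2$ centered at $0$, and hence $\pi_O(a)=0$ on $\mathcal E$. This is impossible, since $\pi_O$ is the conditional density of $a$. $\square$

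## B Proof of Theorem 4.1

Let $\epsilon=2^{-l}$, $\phi(u)=\psi(-u)$ and $X=M(\phi)$, so that $\mathbf E|X|=K$. Let $\Lambda_i\subset I_i$ be the intervals of center $i\epsilon$ and lengths $\epsilon$ and $4\epsilon$. Let $\phi_i$ be the average of $\phi$ on $\Lambda_i$. Sums run over $|i\epsilon|\le1/2$. Define
$$U_i=\frac1{S(0,-k)}\int_{\Lambda_i}\big||dM\star\psi_{-l}|\star\psi_{-l-k}\big|,\qquad Z=\sum_i\phi_iU_i .$$
By (2), $U_i=\epsilon A_iV_i$, where $A_i=A(I_i)$ and $V_i$ is a function of $M^{I_i}$. The pair $(V_i,\mathbf E_\epsilon V_i^q)$ has the law of $(V,\mathbf E_1V^q)$. Since $\phi$ is Lipschitz,
$$\widetilde S(k,l)=\mathbf E|Z|+O(\epsilon),\qquad\text{and}\qquad\mathbf EU_i^q=\epsilon^{\zeta(q)}\,\mathbf EV^q. \tag{15}$$

Fix $q\in(1,2]$. Put $\tau=\zeta(q)-1\in(0,1)$ and $v=\|\mathbf E_1V\|_2\ge1$. Below, $\eta$ runs over the powers of $2$ in $[\epsilon,1]$. We write
$$X_\eta=\mathbf E_\eta X,\qquad Z_\eta=\mathbf E_\eta Z,\qquad D_\eta=Z_\eta-X_\eta,\qquad D_2=0 .$$

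### B.1 Moment Bounds

**Lemma B.1** *We have*
$$\|X-X_\eta\|_q\le C\eta^{\tau/q},\quad\|Z-Z_\epsilon\|_q\le C\epsilon^{\tau/q}\|V\|_q,\quad\|D_\eta-D_{2\eta}\|_q\le Cv\,\epsilon\,\eta^{\tau/q-1}. \tag{16}$$
*The same bounds hold if $\phi$ is multiplied by an indicator function.*

*Proof:* Group the indices into $O(1/\eta)$ blocks of $n=\eta/\epsilon$ consecutive integers. Suppose that $y_i$ depends only on points that meet $I_i$, and let $\eta'\in\{\eta,2\eta\}$. Given $\mathcal F_{\eta'}$, the sums over blocks whose ranks are equal modulo $7$ are independent. The von Bahr-Esseen inequality [3] states that $\mathbf E|\sum x_j|^q\le2\sum\mathbf E|x_j|^q$ for independent centered real variables. It gives
$$\mathbf E\Big|\sum_i(y_i-\mathbf E_{\eta'}y_i)\Big|^q\le C\sum_{\text{blocks}}\mathbf E\Big|\sum_{i\in\text{block}}y_i\Big|^q. \tag{17}$$
The first two bounds follow from (2) and (15), with $y_i=M(\phi1_{\Lambda_i})$ and $y_i=\phi_iU_i$.

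For the third bound, write $\phi_iU_i-M(\phi1_{\Lambda_i})=\epsilon A_iG_i$. The variable $G_i$ is a centered function of $M^{I_i}$, and $\|\mathbf E_\epsilon G_i\|_2\le Cv$. Fix a block, and let $L$ be the union of its intervals $I_i$, so that $\eta\le|L|\le4\eta$. Then
$$\mathbf E_\eta(A_iG_i)=A(L)\,e^{P(B_i)}g_i,\qquad g_i=\mathbf E_\eta G_i,$$
where $B_i=(\mathcal C(I_i)\setminus\mathcal C(L))\cap\{s\ge\eta\}$ has bounded measure. The variable $g_i$ depends only on $E_i=\mathcal D(I_i)\cap\{s\ge\eta\}$. This set is disjoint from $B_i$, and $\mu(E_i)\le8/n$.

We first show that $\|g_i\|_2^2\le Cv^2/n$, by the argument of Dembo, Kagan and Shepp [9]. We may assume $n\ge4$. Cut $\{s\ge4\epsilon\}$ into $n/4$ bands of width $1/\eta$ in the variable $1/s$. The first band is $\{s\ge\eta\}$. By Section 2.1, the bands give independent and identically distributed contributions to $\omega_\epsilon-\ln A_i$ on $I_i$. The variable $\mathbf E_\epsilon G_i$ depends on them only through their sum. Its conditional expectations given each band are thus orthogonal and of equal norm, and Bessel's inequality gives the claim.

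Next, let $4<|i-j|\le n-4$. Then $I_i$ and $I_j$ are disjoint and their union has diameter at most $\eta$, so $\mu(E_i\cap E_j)=0$. By independence,
$$\big|\mathbf E(e^{P(B_i)+P(B_j)}g_i\bar g_j)\big|\le C\,\big|\mathbf E(g_ie^{P(B_j\cap E_i)})\big|\ \big|\mathbf E(g_je^{P(B_i\cap E_j)})\big| .$$
Since $g_i$ is centered and $\|e^{P(B_j\cap E_i)}-1\|_2^2\le C/n$, each of the two factors is at most $Cv/n$. There are $O(n)$ other pairs in the block, and each contributes at most $Cv^2/n$. Hence $\|\sum_ie^{P(B_i)}g_i\|_2\le Cv$. This sum is independent of $A(L)$, so
$$\mathbf E\Big|\sum_{i\in\text{block}}\epsilon\,\mathbf E_\eta(A_iG_i)\Big|^q\le C\eta^{-F(q)}(\epsilon v)^q .$$
For $\eta<1$ we conclude with (17) and $\eta'=2\eta$. For $\eta=1$ the triangle inequality suffices. $\square$

### B.2 Upper Bound

Let $\sigma=\operatorname{sgn}X_\epsilon$ and
$$\mathcal R=\mathbf E\big(|Z|-\operatorname{Re}(\bar\sigma Z)\big)\ge0 .$$

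**Lemma B.2** *For every $p\in(1,q)$ and large $l$,*
$$\big|\mathbf E|Z|-K-\mathcal R\big|\le Cv\,\epsilon^{\tau p/q},\qquad\mathcal R\le C(\|V\|_q+v)^p\,\epsilon^{\tau p/q}. \tag{18}$$

*Proof:* Define a norm by $\|y\|_*^p=\mathbf E(|y|^p|X|^{1-p})$. We first check that the bounds (16) hold for this norm. Split the indices into a bounded number of runs, such that the intervals $I_i$ of each run avoid a fixed large set $O$. The contribution $y$ of a run to any variable in (16) is $\mathcal G_O$-measurable. By (4) and Hölder's inequality,
$$\|y\|_*^p\le C\,\mathbf E(|y|^p\,\Xi)\le C\|y\|_q^p ,$$
and Lemma B.1 applies to $y$. Summing the third bound over $\eta$ also gives $\|D_\epsilon\|_*\le Cv\epsilon^{\tau/q}$.

For any $w$ we have $|\operatorname{sgn}X-\operatorname{sgn}w|\le2\min(1,|X-w|/|X|)\le2|X-w|^{p-1}|X|^{1-p}$. By Hölder's inequality, any random variables $w,w',y$ satisfy
$$\mathbf E\big(|\operatorname{sgn}w-\operatorname{sgn}w'|\,|y|\big)\le2\big(\|X-w\|_*^{p-1}+\|X-w'\|_*^{p-1}\big)\|y\|_* . \tag{19}$$
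We also have
$$|w|-\operatorname{Re}(\bar\sigma w)\le|\operatorname{sgn}w-\sigma|\,|w-X_\epsilon| ,$$
because $\operatorname{Re}\big(\overline{(\operatorname{sgn}w-\sigma)}X_\epsilon\big)\le0$. With $w=Z$, this and (19) give the bound on $\mathcal R$. With $w=X$, they give $\mathbf E(|X|-\operatorname{Re}\bar\sigma X)\le C\epsilon^{\tau p/q}$.

Finally,
$$\mathbf E|Z|-K-\mathcal R=\sum_\eta\operatorname{Re}\mathbf E\big(\bar\sigma(D_\eta-D_{2\eta})\big)-\mathbf E\big(|X|-\operatorname{Re}\bar\sigma X\big).$$
The term $\eta=1$ is $O(v\epsilon)$. For $\eta<1$, $D_\eta-D_{2\eta}$ is a martingale increment, so $\sigma$ may be replaced by $\sigma-\operatorname{sgn}X_{2\eta}$. By (19), this term is then $O(v\epsilon\,\eta^{\tau p/q-1})$. Since $\tau p/q<1$, the sum is $O(v\epsilon^{\tau p/q})$. $\square$

### B.3 Lower Bound

**Lemma B.3** *Suppose that $\zeta(q+1)>1$ and $k/l\to\theta$, with $0<\theta\le h=\zeta'(q)$. Then*
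$$\mathcal R\ge\epsilon^{\,\tau-\theta(q-1)+(2-q)(h-\theta)+o(1)} .$$

*Proof:* Fix $\gamma>0$, small compared to $\theta$ and $\zeta(2)-1$. Fix a closed interval $L$ of length at most $\ell$ on which $|\phi|\ge c$. In this proof, $i$ runs over the indices for which $I_i$ lies in the middle third of $L$, and $j$ runs over all indices. There are at least $c/\epsilon$ values of $i$.

Write $j\sim i$ if $|i-j|\le4$. Given $\mathcal F_\epsilon$, two families of variables $U_j$ whose indices are more than $4$ apart are independent.

*Step 1: change of measure.* As for the Peyrière measure of a cascade [10], let $\mathbf P^i$ and $\mathbf Q^i$ be the probabilities with densities proportional to $A_i^q$ and $U_i^q$. Write $\mathbf E^i$ for the expectation under $\mathbf P^i$.

Under $\mathbf P^i$ the noise is still independently scattered. Its exponent is $F(q+\cdot)-F(q)$ on $\mathcal C(I_i)$ and is unchanged elsewhere. Consider a region that meets $\mathcal C(I_i)$ in a set of bounded measure. The noise in this region has a density with respect to $\mathbf P$ which is bounded in every $L^p$.

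For $\mathcal E\in\mathcal F_\epsilon$, the Cauchy-Schwarz inequality and (5) give
$$\mathbf Q^i(\mathcal E)=\frac{\mathbf E^i(1_{\mathcal E}\,\mathbf E_\epsilon V_i^q)}{\mathbf EV^q}\le\epsilon^{-o(1)}\,\mathbf P^i(\mathcal E)^{1/2}. \tag{20}$$
Call an event of $\mathcal F_\epsilon$ *typical* if its complement has $\mathbf P^i$-probability $O(\epsilon^c)$ for some $c>0$, uniformly in $i$. By (20), its $\mathbf Q^i$-probability tends to $1$.

*Step 2: masses around $I_i$.* Let $L_\eta$ be the interval of center $i\epsilon$ and length $4\eta$. Since $F'(q)=1-h$, for small $\beta>0$ we have
$$\mathbf E^i\big(\eta^{1-h}A(L_\eta)\big)^\beta=\eta^{-F(q+\beta)+F(q)+\beta F'(q)}\le\epsilon^{-C\beta^2}.$$
So typically $\eta A(L_\eta)\le\eta^h\epsilon^{-\gamma}$ for all $\eta$.

Write $U_j^+=U_j+M(\Lambda_j)=\epsilon A_jV_j^+$. Let $\eta(j)$ be the least $\eta$ such that $I_j\subset L_\eta$. For $\eta=\eta(j)$, the points that cover $I_i$ and meet $I_j$ all cover a common subinterval of $L_\eta$ of length at least $\eta/2$. Those that do not cover $L_\eta$ thus form a set of measure at most $\ln8$.

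The variables $A_j/A(L_\eta)$ and $V_j^+$ are independent under $\mathbf P^i$. The first has bounded mean. By Hölder's inequality, the second has mean at most $C_\beta\|V_j^+\|_{1+\beta}$. Using (5) and letting $\beta\to0$, we get, uniformly in $i$ and $j$,
$$\mathbf E^i\big(U_j^+/A(L_{\eta(j)})\big)\le\epsilon^{1-o(1)} .$$
Here $U_j^+$ may be replaced by $\mathbf E_\epsilon U_j^+$, because $A_i$ and $A(L_\eta)$ are $\mathcal F_\epsilon$-measurable. At most $4\eta/\epsilon$ indices satisfy $\eta(j)=\eta$. By Markov's inequality, typically
$$\sum_{\eta(j)=\eta}\mathbf E_\epsilon U_j^+\le\epsilon^{-\gamma}\eta A(L_\eta)\le\epsilon^{-2\gamma}\eta^h\qquad\text{for all }\eta .$$
Since $h>0$, it follows that typically
$$\sum_j\mathbf E_\epsilon U_j\le\epsilon^{-3\gamma},\qquad\sum_{j\sim i}\mathbf E_\epsilon U_j\le\epsilon^{h-3\gamma},\qquad|X_\epsilon|\le\epsilon^{-3\gamma}. \tag{21}$$

*Step 3: direction of $X_\epsilon$.* Let $O=(-2,2)\setminus L$ and $X'=M(\phi1_O)+\mathbf E_\epsilon M(\phi1_L)$. By Lemma 3.1 with $d=1$, the density of $\operatorname{Im}(\bar\phi_iX')$ given $\mathcal G_O$ is bounded by $\Xi$. This remains true under $\mathbf P^i$, since $A_i$ is $\mathcal G_O$-measurable.

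Both $\Xi$ and $X'-X_\epsilon$ depend only on points that meet $O$. Those of them that cover $I_i$ form a set of bounded measure. Hence $\mathbf E^i\Xi\le C$, and Lemma B.1 with exponent $2$ gives $\mathbf E^i|X'-X_\epsilon|\le C\epsilon^{(\zeta(2)-1)/2}$. So typically $|\operatorname{Im}(\bar\phi_iX_\epsilon)|\ge\epsilon^\gamma$.

Put $a_j=\operatorname{Im}(\bar\sigma\phi_j)$. Let $\mathcal E_i\in\mathcal F_\epsilon$ be the event that (21) holds and $|a_i|\ge\epsilon^{5\gamma}$. We have shown that it is typical. For $j\sim i$ we have $|a_j-a_i|\le C\epsilon$, so $0\le a_j/a_i\le2$ on $\mathcal E_i$.

*Step 4: size of $U_i$.* By (5) and (15), for all $q'$ near $q$,
$$\mathbf EU_i^{q'}=\epsilon^{\zeta(q')-\theta(q'-1)+o(1)} . \tag{22}$$
The exponent has derivative $h-\theta$ at $q$. Put $m=\epsilon^{h-\theta+\gamma}\le1$. Markov's inequality for $U_i^{\pm\beta}$ under $\mathbf Q^i$, with $\beta$ small, gives $\mathbf Q^i(m\le U_i\le m\epsilon^{-2\gamma})\to1$.

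Let $\chi_i=1_{\mathcal E_i}1_{U_i\ge m}$ and $\Sigma=\epsilon^{-1}\mathbf EU_i^q$. Since $q\le2$, for large $l$ we have
$$\sum_i\mathbf E(\chi_iU_i)\ge c\,\epsilon^{2\gamma}m^{1-q}\Sigma,\qquad\mathbf E\chi_i\le\epsilon\, m^{-q}\Sigma. \tag{23}$$

*Step 5: a test variable.* Let $H=\sum_i\operatorname{sgn}(a_i)(\chi_i-\mathbf E_\epsilon\chi_i)$. We have $|w|-\operatorname{Re}w\ge(\operatorname{Im}w)^2/(2|w|)$, so the Cauchy-Schwarz inequality gives
$$\mathcal R\ge\frac{\big(\mathbf E(H\operatorname{Im}\bar\sigma Z)\big)^2}{2\,\mathbf E(H^2|Z|)} . \tag{24}$$

For the numerator, use $\operatorname{Im}\bar\sigma Z=\sum_ja_jU_j$, conditional independence and (21):
$$\mathbf E(H\operatorname{Im}\bar\sigma Z)=\sum_i\sum_{j\sim i}\mathbf E\big(\operatorname{sgn}(a_i)a_j\,\chi_i(U_j-\mathbf E_\epsilon U_j)\big)\ge\sum_i\mathbf E\big(|a_i|\chi_i(U_i-2\epsilon^{h-3\gamma})\big).$$
We have $\epsilon^{h-3\gamma}/m=\epsilon^{\theta-4\gamma}\to0$. By (23), the last sum is thus at least $c\,\epsilon^{7\gamma}m^{1-q}\Sigma$.

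For the denominator, use $|Z|\le C\sum_jU_j$. For each $j$, write $H=H_j'+H_j''$, where $H_j'$ collects the terms with $i\sim j$. Conditional independence gives
$$\mathbf E_\epsilon(H_j''^{\,2}U_j)\le9\sum_i\mathbf E_\epsilon\chi_i\ \mathbf E_\epsilon U_j .$$
Since $\mathbf E_\epsilon\chi_i$ vanishes outside $\mathcal E_i$, (21) and (23) give $\sum_j\mathbf E(H_j''^{\,2}U_j)\le C\epsilon^{-3\gamma}m^{-q}\Sigma$.

Next, $H_j'^{\,2}\le9\sum_{i\sim j}(\chi_i+\mathbf E_\epsilon\chi_i)$. By Hölder's inequality,
$$\mathbf E\big((\chi_i+\mathbf E_\epsilon\chi_i)U_j\big)\le2(\mathbf E\chi_i)^{1-1/q}\|U_j\|_q\le2\epsilon\,m^{1-q}\Sigma .$$
Since $m\le1$, we obtain $\mathbf E(H^2|Z|)\le C\epsilon^{-3\gamma}m^{-q}\Sigma$.

Inserting both estimates in (24) gives $\mathcal R\ge c\,\epsilon^{17\gamma}m^{2-q}\Sigma$. By (22), $\Sigma=\epsilon^{\tau-\theta(q-1)+o(1)}$. Letting $\gamma\to0$ proves the lemma. $\square$

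### B.4 End of the Proof

Let $\zeta(q+1)>1$ and $k/l\to\theta>0$. Proposition 3.3, applied with the exponents $1$ and $q$, gives
$$v=\epsilon^{-o(1)},\qquad\|V\|_q^q=\epsilon^{-\theta(q-1)+o(1)} .$$
Letting $p\to q$ in (18) and using (15), we get
$$\big|\widetilde S(k,l)-K-\mathcal R\big|\le\epsilon^{\tau-o(1)},\qquad\mathcal R\le\epsilon^{\tau-\theta(q-1)-o(1)} .$$
This proves (9).

In both cases of (10) we have $\theta\le\zeta'(q)$ and $(2-q)(\zeta'(q)-\theta)=0$. Lemma B.3 then gives $\mathcal R=\epsilon^{\tau-\theta(q-1)+o(1)}$. Since $\theta(q-1)>0$, this dominates the error $\epsilon^{\tau-o(1)}$, which proves (10).

Finally, the proofs of (15) and of Lemmas B.1 and B.2 only use that $U_i=\epsilon A_iV_i$, where $V_i$ is a fixed function of the rescaled measure $M^{I_i}$ with mean $1$. They thus apply to $U_i=K^{-1}\int_{\Lambda_i}|dM\star\psi_{-l}|$, with $\widetilde S(l)$ in place of $\widetilde S(k,l)$. Then $V\le CR$ is in $L^2$, and (18) with $q=2$ gives $\widetilde S(l)=K+O(2^{-\beta l})$ for every $\beta<\zeta(2)-1$. $\square$
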